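# A Margin Hierarchy for Bounded Softmax Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiang (2025) proved that languages recognized with margin $2^{-O(\mathsf{poly}(n))}$ by softmax-attention transformers (SMATs) with bounded activations are in $\mathsf{TC}^0$, and proposed studying margin $1/\mathsf{poly}(n)$. We show that margins cannot in general be enlarged by adding layers or width. For SMATs with bounded position embeddings and Lipschitz position-wise operations, every real $\alpha>1$ has an explicit language that is recognized with margin $n^{-\alpha-o(1)}$, while no such SMAT, of any constant depth and width, does better than $n^{-\alpha}(\log n)^{O(1)}$. If weights and embeddings may grow as $n^{o(1)}$, every real $\alpha>0$ is the optimal exponent of an explicit language. Finally, for unmasked SMATs, every superpolynomially small margin gives strictly more languages than $1/\mathsf{poly}(n)$. None of these results uses a complexity-theoretic conjecture.

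## 1 Introduction

A transformer recognizes a language with margin $\epsilon(n)$ if its output on strings of length $n$ has the correct sign and absolute value above $\epsilon(n)$. Chiang (2025, §5) used margins to bound the power of exact, real-valued SMATs with bounded activations: margin $2^{-O(\mathsf{poly}(n))}$ implies membership in $\mathsf{TC}^0$. He also observed that $O(\log n)$ bits suffice for margin $1/\mathsf{poly}(n)$, and suggested this class for further study.

A natural way to strengthen these results would be to show that a larger SMAT can always recognize the same language with margin $1/\mathsf{poly}(n)$, or even $1/n^2$. That would remove the margin hypothesis and reduce the precision needed. The standard obstruction to large margins is that changing one symbol changes the output by $O(1/n)$ (Hahn, 2020; see also Hahn & Rofin, 2024; Köver et al., 2026). That argument says nothing about margins below $1/n$.

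We show that no such strengthening is possible, and determine the best margin exponent for several languages (Table 1). The lower bounds hold for every constant depth and width.

- For SMATs with bounded position embeddings and Lipschitz position-wise operations, each successive table lookup costs one factor of $n$ in the margin.
- For the same SMATs, every real $\alpha>1$ is the optimal exponent of some language. So the classes with margin $n^{-\alpha}$ form a strict hierarchy.
- If weights and embeddings may grow as $n^{o(1)}$, which allows attention scores to be multiplied by $\log n$, each lookup instead costs the size of its table. The hierarchy remains strict.
- Without masking, relaxing $1/\mathsf{poly}(n)$ to any margin $n^{-\omega(1)}$ adds languages.

**Table 1.** Bounds on the margin. Scale is defined in §2.1, and $\zeta>0$ is arbitrary. The last row is for unmasked transformers of width $d$.

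| | language | scale | achieved | at most |
|---|---|---|---|---|
| Hahn (2020) | any that is nonconstant at length $n$ | $O(1)$ | | $O(1/n)$ |
| Chiang & Cholak (2022) | PARITY | $O(1)$ | $\Omega(1/n^2)$ | |
| Theorem 11 | HOP, $k+1$ lookups | $O(1)$ | $n^{-(k+1)-\zeta}$ | $n^{-(k+1)}(\log n)^{O(1)}$ |
| Theorem 13 | $\mathrm{TALLY}_\alpha$ | $O(1)$ | $n^{-\alpha-o(1)}$ | $n^{-\alpha}(\log n)^{O(1)}$ |
| Theorem 16 | HOP, table sizes multiplying to $n^{\alpha-o(1)}$ | $n^{o(1)}$ | $n^{-\alpha-\zeta}$ | $n^{-\alpha+\zeta}$ |
| Theorem 18 | $\mathrm{COPY}_t$ | $n^{o(1)}$ | $n^{-O(t)}$ | $n^{-\Omega(t^{1/(4d+4)})}$ |

Earlier work uses function composition to bound the *size* of a transformer: for one layer (Peng et al., 2024), conditionally (Sanford et al., 2024), or for decoders on a task that depends on their depth (Chen et al., 2024). For one layer, Chakrabarti et al. (2026) give a precision hierarchy and Hsu (2026) gives margin-dependent size bounds. Huang et al. (2025) use communication to rule out copying in a restricted model of any depth. Dooley et al. (2026) prove limits on real-valued transformers with no margin assumption, though their hard languages over a fixed alphabet come from counting.

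Our main tool (Theorem 7) evaluates a transformer several times. Each evaluation reuses the keys and values of one block of positions from the previous evaluation. This multiplies the error by roughly the attention weight on that block, however many layers there are. A large margin therefore yields a communication protocol with too few stages to follow a chain of pointers.

## 2 Background

We write $[n]=\{1,\dots,n\}$, $\log$ for the base-2 logarithm, and $\|\cdot\|$ for the maximum norm. Strings are nonempty, and binary except in Remark 20. Implicit constants may depend on the transformer and the language. In lower bounds, $n$ is sufficiently large.

### 2.1 Transformers

A transformer has constant depth $L$, constant width $d$, and a constant number of heads per layer. On input $w$, position $i$ starts with the activation $\mathrm{WE}(w_i)+\mathrm{PE}(i,n)\in\mathbb R^d$. Each head maps the activation at $i$ to a query, key and value $\mathbf q_i,\mathbf k_i,\mathbf v_i\in\mathbb R^d$, and outputs

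$$\frac{\sum_j e^{\mathbf q_i\cdot\mathbf k_j}\,\mathbf v_j}{\sum_j e^{\mathbf q_i\cdot\mathbf k_j}}.$$

The sums range over the positions *visible* from $i$: all $j$ if the head is unmasked, and $j\le i$ if it is masked. Another map combines the activation and the head outputs into the next layer's activation. These maps are the same at every position. A final map takes the last activation at position $n$ to the output $T(w)\in\mathbb R$. All arithmetic is exact.

**Definition 1.** A transformer has *scale* $\Lambda=\Lambda(n)\ge2$ if its word and position embeddings have norm at most $\Lambda$, and each position-wise map $f$ above is $\Lambda$-Lipschitz with $\|f(0)\|\le\Lambda$. Subject to this, the embeddings and maps may depend arbitrarily on $n$.

By *SMAT* we mean the usual special case: fixed weights, ReLU feed-forward networks, residual connections, bounded position embeddings, and optionally layer normalization with a positive constant added to the variance. This is the setting of Chiang (2025, §5), and it has scale $O(1)$. A *log-scaled* SMAT also multiplies its attention scores by $\ln n$ (Chiang & Cholak, 2022), so it has scale $O(\log n)$.

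Throughout, $\Lambda\le n^{o(1)}$, and $K$ denotes a quantity bounded by $\Lambda^{O(1)}$ that may change between occurrences.

A head outputs a convex combination of values. By induction on $\ell$, there are bounds $1\le R_\ell\le K$ on the norms of all queries, keys and values in layer $\ell$. These bounds remain valid if values in each earlier layer $\ell'$ are replaced by arbitrary vectors of norm at most $R_{\ell'}$. In particular, they hold in all the approximate computations below.

Our constructions use no layer normalization. They freely apply constant-size ReLU networks at each position, which take constantly many layers writing to fresh coordinates.

### 2.2 Margins

**Definition 2.** Following Chiang (2025), $T$ recognizes a language *with margin* $\epsilon(n)$ if $T(w)>\epsilon(|w|)$ for members $w$, and $T(w)<-\epsilon(|w|)$ for nonmembers. The *margin exponent* of a language, for a class of transformers, is the infimum of the $\alpha$ for which some transformer in the class recognizes it with margin $n^{-\alpha}$.

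Constant factors in a margin do not matter, since the output can be rescaled.

### 2.3 Communication

In a protocol, a constant number $m$ of players write messages on a blackboard, with a predetermined order and predetermined lengths. Each message is a function of its sender's input and the earlier messages. A protocol is *staged* if it consists of $m$ consecutive stages and player $j$ is silent in stage $j$. The other players may speak many times in that stage.

In the *pointer problem of size $s$*, the sets $U_1,\dots,U_{m-1}$ have size $s$, and $U_m=\{0,1\}$. Player 1 holds $p_1\in U_1$. Player $j\ge2$ holds a function $g_j\colon U_{j-1}\to U_j$, and we set $p_j=g_j(p_{j-1})$. The transcript must determine $p_m$.

The next lemma adapts the classical pointer-chasing argument (Papadimitriou & Sipser, 1984; Nisan & Wigderson, 1993).

**Lemma 3.** *No staged protocol solves the pointer problem of size $s$ with fewer than $s/2$ bits.*

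*Proof.* Suppose one uses $c<s/2$ bits. We maintain a set $X_1\times\dots\times X_m$ of inputs that all produce the messages written so far. When player $i$ speaks, we choose her most frequent message on $X_i$ and shrink $X_i$ accordingly. After each stage $j<m$, we also shrink $X_j$ to a singleton. Until then, $X_j$ contains at least a $2^{-c}$ fraction of player $j$'s possible inputs.

We ensure that, when stage $j$ begins, $p_j$ takes more than $|U_j|/2$ values on the current inputs. This holds for $j=1$. It still holds when stage $j$ ends, because player $j$ is silent and the earlier players' inputs are fixed.

At the end of stage $j<m$, call $p\in U_j$ *narrow* if $|\{g(p):g\in X_{j+1}\}|\le|U_{j+1}|/2$. If $a$ elements are narrow, then $X_{j+1}$ contains at most a $2^{-a}$ fraction of all functions. So $a\le c<s/2$, and we can fix player $j$'s input to make $p_j$ not narrow. This preserves the invariant.

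After stage $m$, both values of $p_m$ are consistent with the transcript, a contradiction. ∎

## 3 Approximating transformers with little communication

In this section, we turn a transformer into a staged protocol. We first need two facts about attention. For a list $P$ of key–value pairs, write

$$A_P(\mathbf q)=\sum_{(\mathbf k,\mathbf v)\in P}e^{\mathbf q\cdot\mathbf k}(1,\mathbf v)=\bigl(Z_P(\mathbf q),Y_P(\mathbf q)\bigr).$$

The attention output of a nonempty list is $Y_P(\mathbf q)/Z_P(\mathbf q)$.

**Lemma 4.** *Suppose a list and a query are modified. Assume that, before and after, the list is nonempty and all vectors have norm at most $R\ge1$. The attention output changes by at most:*

- *(a) $4R\theta$, if $A_P(\mathbf q)$ changes by at most $\theta Z_P(\mathbf q)$;*
- *(b) $20dR^3E$, if the query and every key and value move by at most $E$;*
- *(c) $4R\mu$, if a sublist of total attention weight at most $\mu$ is deleted;*
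- *(d) $12dR^3\mu E$, if only the keys and values of such a sublist move, each by at most $E\le1/(dR)$.*

*Proof.* The change is always at most $2R$, so in (a) we may assume $\theta\le1/2$. Then $Z'\ge Z/2$, and (a) follows from

$$\frac{Y'}{Z'}-\frac YZ=\frac{(Y'-Y)-(Z'-Z)\,Y/Z}{Z'}.$$

Part (c) follows from the fact that the old output is a convex combination of the new output and the deleted values, with weight at most $\mu$ on the latter.

If a score changes by at most $\Delta\le1$ and its value moves by at most $E$, the corresponding term of $A_P$ changes by at most $e^{\mathbf q\cdot\mathbf k}(2\Delta R+E)$. For (d), take $\Delta=dRE$ and apply (a) with $\theta=3dR^2\mu E$. For (b), the claim is trivial unless $\Delta=2dRE\le1$, and then we take $\theta=5dR^2E$. ∎

Next, we compress a list to its low-order moments, as in the fast Gauss transform (Greengard & Strain, 1991) and fast attention (Alman & Song, 2023).

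**Lemma 5.** *Let $\tau\ge1$ and $1\le R\le n^{o(1)}$. Lists of at most $n$ pairs, with vectors of norm at most $R$, can be assigned summaries such that any two lists $P,P'$ with the same summary satisfy*

$$\|A_{P'}(\mathbf q)-A_P(\mathbf q)\|\le n^{-\tau}Z_P(\mathbf q)\qquad\text{whenever }\|\mathbf q\|\le R.$$

*The length of a summary is:*

- *(a) $O((R^2+\tau\log n)^{d+2})$ bits in general;*
- *(b) $O(\tau^{d+1}\log n)$ bits, if we consider only lists whose keys are pairwise within $n^{-\beta}$, for a constant $\beta>0$.*

*Proof.* Give the empty list its own summary. For any other list, choose a center $\mathbf z$. In (a), let $\mathbf z=0$. In (b), let $\mathbf z$ be the first key with its coordinates rounded to multiples of $n^{-\beta}$, which takes $O(\log n)$ bits.

Put $\mathbf u_j=R(\mathbf k_j-\mathbf z)$ and $\mathbf y=\mathbf q/R$. Then $\|\mathbf y\|\le1$ and $\|\mathbf u_j\|_1\le S$, where $S=dR^2$ in (a) and $S=n^{-\beta/2}$ in (b). For a multi-index $a$, let $M_a=\sum_j\mathbf u_j^a(1,\mathbf v_j)$. Taylor's theorem gives

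$$e^{-\mathbf q\cdot\mathbf z}A_P(\mathbf q)=\sum_{|a|\le D}\frac{\mathbf y^a}{a!}M_a+\rho,\qquad\|\rho\|\le nRe^S\frac{S^{D+1}}{(D+1)!}.$$

The summary consists of $\mathbf z$ and the $M_a$ for $|a|\le D$, with coordinates rounded down to multiples of $n^{-\tau}e^{-S-d}/2$. Since $\sum_a1/a!=e^d$, the polynomial parts for two lists with the same summary differ by at most $n^{-\tau}e^{-S}/2$. Also $e^{-\mathbf q\cdot\mathbf z}Z_P(\mathbf q)\ge e^{-S}$. It therefore suffices that

$$\frac{S^{D+1}}{(D+1)!}\le\frac{n^{-\tau}e^{-2S}}{4nR}.$$

In (a), the left side is at most $2^{-D}$ once $D\ge6S$, so some $D=\Theta(R^2+\tau\log n)$ works. In (b), some $D=\Theta(\tau)$ works. There are $O(D^d)$ moments, each of norm at most $nR\max(1,S)^D$. Each takes $O(D^2)$ bits in (a) and $O(\tau\log n)$ bits in (b). ∎

For each summary, fix one list that has it, called its *representative*. In layer $\ell$ we always take $R=R_\ell$.

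A *block system* consists of disjoint sets $B_1,\dots,B_m\subseteq[n-1]$, fixed symbols at all other positions, and a set of allowed contents for each block. Player $j$ holds the contents of $B_j$. If any head is masked, we require the blocks to be intervals. Thus a position outside a block sees either all of that block or none of it.

**Lemma 6.** *On any block system, the players can determine $T(w)$ to within $Kn^{-\tau}$ by posting $O(1)$ summaries from Lemma 5.*

*Proof.* The players make a *pass* through the layers. Player $j$ computes approximate activations for $B_j$, and everyone computes them for the fixed positions. For each head, each player posts the summary of her block's pairs. Each position then attends to its visible pairs, except that every visible block other than its own is replaced by the representative of the posted summary. Position $n$ is fixed, so the transcript determines the approximate output.

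Let $e_\ell$ be the largest error of an activation after layer $\ell$, so $e_0=0$. Using approximate queries and pairs changes a head's output by at most $Ke_{\ell-1}$, by Lemma 4b. Since $A$ and $Z$ are additive over sublists, substituting representatives changes it by at most a further $Kn^{-\tau}$, by Lemma 4a. Hence $e_\ell\le K(e_{\ell-1}+n^{-\tau})$, and the depth is constant. ∎

We say that a block has *mass at most* $\mu$ if, on every allowed input, every head at every position puts total attention weight at most $\mu$ on it. The following theorem uses old values in place of current ones, in the spirit of waveform relaxation (Lelarasmee et al., 1982).

**Theorem 7.** *Let $T$ have scale $\Lambda\le n^{o(1)}$. Suppose each block $B_j$ has mass at most $\mu_j$, where $1/n\le\mu_j\le n^{-\Omega(1)}$. Then there is a staged protocol with $(\Lambda\log n)^{O(1)}$ bits whose transcript determines $T(w)$ to within $K\mu_1\cdots\mu_m$. The bound on the number of bits depends only on $T$, $m$ and $n$.*

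*Proof.* Use Lemma 5a with $\tau=m$. Stage $j$ is a complete pass, starting from the embeddings, in which no activations are computed for $B_j$.

- In stage 1, block $B_1$ is omitted from all attention lists.
- In stage $j>1$, each head reuses the summary of $B_j$ posted for that head in stage $j-1$.

Player $j$ is silent in stage $j$, and there are $O(1)$ summaries in all.

Let $E_j$ be the largest error of any activation computed in stage $j$, and put $E_0=1$. We show by induction that $E_j\le K\mu_1\cdots\mu_j$.

Let $e_\ell$ be the largest error after layer $\ell$ of stage $j$, so $e_0=0$. Consider a head of layer $\ell$ at a position outside $B_j$. We go from its true output to its computed output in three steps.

*Step 1.* Modify only $B_j$. If $j=1$, delete it, which costs at most $K\mu_1$ by Lemma 4c. The list stays nonempty because the position sees itself. If $j>1$, replace the true pairs of $B_j$ by those computed in stage $j-1$. They move by at most $KE_{j-1}\le n^{-\Omega(1)}$, so Lemma 4d applies. In both cases the cost is at most $K\mu_jE_{j-1}$.

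*Step 2.* Replace the query and all other pairs by those computed in stage $j$. This costs at most $Ke_{\ell-1}$, by Lemma 4b.

*Step 3.* Substitute the representatives. As in Lemma 6, this costs at most $Kn^{-m}$.

Thus $e_\ell\le K(e_{\ell-1}+\mu_jE_{j-1}+n^{-m})$. Since the depth is constant and $n^{-m}\le\mu_1\cdots\mu_j$,

$$E_j\le K(\mu_jE_{j-1}+n^{-m})\le K\mu_1\cdots\mu_j.$$

The output of stage $m$ is the required approximation. ∎

**Corollary 8.** *There is a constant $C$, depending only on $T$ and $m$, with the following property. In the setting of Theorem 7, suppose $T$ recognizes a language with margin $\epsilon(n)$, and membership on the block system is a pointer problem of size $s\ge(\Lambda\log n)^C$. Then $\epsilon(n)\le K\mu_1\cdots\mu_m$.*

*Proof.* Otherwise the sign of the approximation would solve the pointer problem with fewer than $s/2$ bits, contradicting Lemma 3. ∎

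## 4 Constant-scale SMATs

We now give languages for which Corollary 8 is nearly tight. The constructions in this section and the next work whether heads are masked or unmasked.

**Definition 9.** Fix $k\ge1$ and $\gamma_1,\dots,\gamma_k\in(0,1]$. For $t\in[k]$, let $b_t$ be the largest power of 2 not exceeding $n^{\gamma_t}/(8k\log n)$. Let $b_0=1$ and $b_{k+1}=2$.

Starting at position $\lceil n/2\rceil$, a string lists tables $0,\dots,k$ consecutively, and its other symbols are ignored. Table $t$ has $b_t$ entries of $\log b_{t+1}$ bits, and describes a function

$$f_t\colon\{0,\dots,b_t-1\}\to\{0,\dots,b_{t+1}-1\}.$$

Put $p_0=0$ and $p_{t+1}=f_t(p_t)$. The string belongs to $\mathrm{HOP}(\gamma_1,\dots,\gamma_k)$ iff $p_{k+1}=1$.

Here and in Definition 12, strings shorter than a sufficiently large constant are rejected. Our constructions handle these lengths by setting the position embeddings to force a negative output.

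**Lemma 10.** *For every $\zeta>0$, the language $\mathrm{HOP}(\gamma_1,\dots,\gamma_k)$ is recognized:*

- *(a) by a SMAT with margin $n^{-(k+1)-\zeta}$;*
- *(b) by a log-scaled SMAT with margin $n^{-(\gamma_1+\dots+\gamma_k)-\zeta}$.*

*Proof.* Each table $t$ has one head, whose values are zero outside that table. From a position $i$ after the table, the head gives all positions of the table the same input-independent weight $\lambda_{t,i}\ge\lambda_t$.

- For (a), all scores are zero, and $\lambda_t=1/n$.
- For (b), the scores are $\ln n$ on table $t$ and zero elsewhere. We can take $\lambda_t=1/(N_t+1)$, where $N_t$ is the length of the table.

Fix an integer $J\ge 1$ and let $g=\lceil(\log n)/J\rceil$. Write $u(p)\in\mathbb Z^J$ for the vector of base-$2^g$ digits of $p$. It is the sum of $u(2^a)$ over the 1-bits $a$ of $p$. Let $\sigma_0=2^{-g}$ and $\sigma_{t+1}=2^{-g}\lambda_t\sigma_t$.

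We arrange inductively that the values of table $t$ sum to $\sigma_tu(p_{t+1})$. Suppose position $j$ stores bit $a$ of entry $p$ of table $t$. If $t\ge1$, the preceding head has given it $\mathbf z_j=\lambda_{t-1,j}\sigma_{t-1}u(p_t)$. It computes the value

$$\mathbf v_j=\mathrm{ReLU}\Bigl(\sigma_tu(2^a)-\bigl(1-w_j+\|\mathbf z_j-\lambda_{t-1,j}\sigma_{t-1}u(p)\|_1\bigr)\mathbf 1\Bigr),$$

where the norm term is omitted for $t=0$. The vectors $\sigma_tu(2^a)$ and $\lambda_{t-1,j}\sigma_{t-1}u(p)$ have norm at most 1 and are supplied by the position embedding. Outside table $t$ they are set to zero, which makes $\mathbf v_j=0$.

If $w_j=0$, then $\mathbf v_j=0$. If $p\ne p_t$, the norm term is at least $\lambda_{t-1}\sigma_{t-1}=2^g\sigma_t$, so again $\mathbf v_j=0$. Otherwise $\mathbf v_j=\sigma_tu(2^a)$. The values therefore have the required sum.

The last position receives $\lambda_{k,n}\sigma_kp_{k+1}$ in one coordinate. It subtracts $\lambda_k\sigma_k/2$, also supplied by the position embedding. The result has the correct sign and absolute value at least

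$$\tfrac12\,2^{-g(k+1)}\lambda_0\cdots\lambda_k=\Omega\bigl(n^{-(k+1)/J}\lambda_0\cdots\lambda_k\bigr).$$

Since $N_0\le\log n$ and $N_t\le n^{\gamma_t}$ for $t\ge1$, both claims follow by taking $J$ large. ∎

**Theorem 11.** *If a transformer of scale $O(1)$ recognizes $\mathrm{HOP}(\gamma_1,\dots,\gamma_k)$ with margin $\epsilon(n)$, then $\epsilon(n)\le n^{-(k+1)}(\log n)^{O(1)}$. Hence the margin exponent of this language for SMATs is exactly $k+1$.*

*Proof.* Let $s=\lceil(\Lambda\log n)^C\rceil$, with $C$ from Corollary 8 for $m=k+1$. The first block is table 0. The other blocks are the first $s$ entries of tables $1,\dots,k$. Allow all contents in which these entries are less than $s$, and fix all other symbols to 0. Membership is then the pointer problem of size $s$.

Scores are bounded by a constant, and any position that sees part of a block sees at least $n/2$ positions. So each position in a block receives weight $O(1/n)$, and each block has mass $O(s\log n/n)$. Corollary 8 gives the bound, and Lemma 10a gives the matching construction. ∎

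To obtain fractional exponents, we make the first pointer cheaper to read by spreading it over many positions.

**Definition 12.** Write $\alpha>1$ as $k+\gamma$, with $k\ge1$ an integer and $\gamma\in(0,1]$. Let $b=2^{\lceil\sqrt{\log n}\rceil}$ and $r=\lceil n^{1-\gamma}\rceil$. The language $\mathrm{TALLY}_\alpha$ is defined like HOP, with $b_1=\dots=b_k=b$, except that table 0 is replaced by a field of $r(b-1)$ positions. If the number of 1s in this field is $rp$ for an integer $p$, then $p_1=p$. Otherwise the string is rejected.

**Theorem 13.** *For every real $\alpha>1$, a SMAT recognizes $\mathrm{TALLY}_\alpha$ with margin $n^{-\alpha-o(1)}$. Every transformer of scale $O(1)$ that recognizes it has margin at most $n^{-\alpha}(\log n)^{O(1)}$.*

*Proof.* Use the construction of Lemma 10a with $J=1$ and $g=\log b$. Let the values in the field be the input bits, and take $\sigma_0=r$. Since $rb=o(n)$, the position embeddings still have norm at most 1. If the number $c$ of 1s in the field is a multiple of $r$, we obtain a number $y$ with the correct sign and

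$$|y|\ge\frac{r}{2b^kn^{k+1}}=n^{-\alpha-o(1)}.$$

To test divisibility, each position $i>3n/4$ uses the output $\lambda_{0,i}c$ of the first head to compute

$$\mathrm{ReLU}\bigl(1/n-|\lambda_{0,i}c-\lambda_{0,i}r\cdot(i\bmod b)|\bigr).$$

This is $1/n$ if $c=r\cdot(i\bmod b)$, and zero otherwise. All other positions compute zero. The average $V$ over all positions is at least $1/(8bn)$ if $r$ divides $c$, and is zero otherwise. The output $\min(y,\,V-1/(16bn))$ has the claimed margin.

For the converse, repeat the proof of Theorem 11, noting that $s\le b$. The first block is now the first $r(s-1)$ positions of the field, with allowed contents $1^{rp}0^{r(s-1-p)}$ for $0\le p<s$. Its mass is $O(sn^{-\gamma})$, and the other $k$ blocks have mass $O(s\log n/n)$ each. ∎

**Corollary 14.** *If $1\le\alpha<\alpha'$, then SMATs recognize strictly more languages with margin $n^{-\alpha'}$ than with margin $n^{-\alpha}$.*

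*Proof.* Take $\mathrm{TALLY}_{(\alpha+\alpha')/2}$. ∎

## 5 Growing-scale transformers

When scores grow with $n$, a head can concentrate on a few positions, so short blocks need not have small mass. We will instead choose blocks whose positions have many earlier near-duplicates.

**Lemma 15.** *Let $T$ have scale $n^{o(1)}$, let $I_0$ be a set of $n^{o(1)}$ positions, and let $N\ge8$. There are a partition of $[n]$ into $n^{o(1)}$ classes and a string $w^0$ with the following property.*

*Let $w$ be obtained from $w^0$ by changing any symbols in $I_0$ and at most $N/10$ other symbols, each of the latter at a position preceded by at least $N$ members of its class. On input $w$, a position preceded by $c\ge8$ members of its class receives attention weight at most $9/c$, from every position and in every head.*

*Proof.* Let $\eta=\Lambda^{-C'}\le1/8$, where $C'$ is a sufficiently large constant.

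*Step 1: the classes.* Divide $[-\Lambda,\Lambda]^d$ into cubes of side at most $\eta$. Color each position by the cube containing its position embedding, except that each position of $I_0$ gets a color of its own. There are $n^{o(1)}$ colors. Let $w^0$ alternate between 0 and 1 along each color.

The level-0 classes are the colors. Given the level-$\ell$ classes, cut $[n]$ into intervals by starting a new interval at every position whose rank within its class is $\lceil(1+\eta)^a\rceil$ for some integer $a\ge0$. The level-$(\ell+1)$ classes are the nonempty intersections of level-$\ell$ classes with these intervals.

This takes $Q$ classes to $O(Q^2\eta^{-1}\log n)$ classes. So level $L$ has $n^{o(1)}$ classes, and we use it as our partition.

*Step 2: two counting facts.*

(i) *Among the first $c\ge8$ members of a class of any level, each symbol occurs in $w$ at least $c/3$ times.* Each class consists of consecutive members of a color, so each symbol occurs at least $(c-1)/2$ times in $w^0$. If any of these $c$ positions was changed, then $c>N$, so at most $c/10$ were changed.

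(ii) *Suppose $i<i'$ are in the same level-$(\ell+1)$ class. For any level-$\ell$ class $G$, the counts $c=|G\cap[i]|$ and $c'=|G\cap[i']|$ satisfy $c'\le(1+\eta)c$.* Indeed, no number $\lceil(1+\eta)^a\rceil$ lies in $(c,c']$. If $c=0$, this forces $c'=0$. Otherwise, take the least $a$ with $(1+\eta)^a>c$. Then $c'<(1+\eta)^a\le(1+\eta)c$.

*Step 3: activations.* We claim that positions in the same level-$\ell$ class, with the same symbol in $w$, have activations within $K\eta$ after layer $\ell$. Here $K$ does not depend on $C'$. For large $C'$, the claim implies that the scores any query gives these positions in layer $\ell+1$ differ by at most 1.

The claim is clear for $\ell=0$. Let $i<i'$ share a symbol and a level-$(\ell+1)$ class. By induction, their queries in layer $\ell+1$ are within $K\eta$. For an unmasked head, Lemma 4b shows that their outputs are within $K\eta$.

For a masked head, we first bound the weight that $i'$ puts on $(i,i']$. Let $G$ be a level-$\ell$ class meeting this interval. By (ii), $1\le c'-c\le\eta c$, so $c\ge8$. By (i) and the induction hypothesis, each member of $G\cap(i,i']$ has weight at most $3e/c$ times the weight of $G\cap[i]$. Summing over these members and then over $G$, the interval has weight at most $3e\eta$.

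We can therefore delete the interval (Lemma 4c) and move the query (Lemma 4b) at total cost $K\eta$. The remaining position-wise map is Lipschitz, which proves the claim.

Finally, suppose a position is preceded by $c\ge8$ members of its class. At least $c/3$ of them share its symbol. They are visible whenever it is, and each receives at least $1/e$ times its weight. So its weight is at most $3e/c<9/c$. ∎

**Theorem 16.** *Let $\alpha=\gamma_1+\dots+\gamma_k$. If a transformer of scale $n^{o(1)}$ recognizes $\mathrm{HOP}(\gamma_1,\dots,\gamma_k)$ with margin $\epsilon(n)$, then $\epsilon(n)\le n^{-\alpha+o(1)}$. Hence the margin exponent is exactly $\alpha$, both for log-scaled SMATs and for all transformers of scale $n^{o(1)}$. Every real $\alpha>0$ occurs in this way.*

*Proof.* Fix $\beta>0$ with $4\beta<\min_t\gamma_t$, and put $s=\lfloor n^\beta\rfloor$. Apply Lemma 15 with $N=\lceil n^{2\beta}\rceil$, taking $I_0$ to be table 0.

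For $t\in[k]$, call a position of table $t$ *early* if fewer than $n^{\gamma_t-2\beta}$ members of its class precede it. The table has at most $n^{\gamma_t-2\beta+o(1)}$ early positions. It also contains $n^{\gamma_t-\beta-o(1)}$ disjoint runs of $s$ consecutive entries. So some run $B_t$ has no early position.

Fix table 0 to point to the first entry of $B_1$. Allow the entries of $B_t$ to point anywhere in $B_{t+1}$, or to be arbitrary bits if $t=k$. In $B_1$, only the first entry varies. Fix all remaining symbols as in $w^0$. Membership is now the pointer problem of size $s$ with $k$ players.

The blocks contain at most $ks\log n\le N/10$ positions, each preceded by at least $N$ members of its class. Thus Lemma 15 applies to every allowed input, and $B_t$ has mass at most

$$s\log n\cdot9n^{2\beta-\gamma_t}\le n^{4\beta-\gamma_t}.$$

Corollary 8 gives $\epsilon(n)\le n^{-\alpha+4k\beta+o(1)}$, and $\beta$ can be arbitrarily small. Lemma 10b gives the matching construction. ∎

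## 6 SMATs with superpolynomially small margin

Finally, we turn to the range between $1/\mathsf{poly}(n)$ and $2^{-O(\mathsf{poly}(n))}$. In this section all heads are unmasked.

**Definition 17.** For an integer-valued function $t$ with $1\le t(n)\le n$, the language $\mathrm{COPY}_t$ consists of the strings $uu$ in which $u$ has at most $t(|uu|)$ ones.

**Theorem 18.** *An unmasked SMAT recognizes $\mathrm{COPY}_t$ with margin $n^{-O(t)}$. If an unmasked transformer of width $d$ and scale $n^{o(1)}$ recognizes it with margin $n^{-\tau(n)}$, where $\tau\ge1$, then $\tau=\Omega(t^{1/(4d+4)})$ for even $n$.*

*Proof.* Odd lengths are rejected using the position embedding, so let $n=2h$.

For the construction, we fingerprint sets by power sums, as in BCH codes (Bose & Ray-Chaudhuri, 1960). Choose a prime $p\in(n,2n]$, let $M=2n^2$, and for $i\in[h]$ put

$$a_i=\sum_{j=0}^t(i^j\bmod p)\,M^j<M^{t+1}.$$

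If $S\subseteq[h]$ has at most $t$ elements, then $\sum_{i\in S}a_i$ involves no carries in base $M$. It determines $|S|$ and the first $t$ power sums of $S$ modulo $p$. By Newton's identities, it determines $S$.

Positions $i$ and $h+i$ each take the minimum of their input bit and $a_i/M^{t+1}$. Uniform attention computes $z$, the difference between the two halves' sums divided by $n$. This is an integer multiple of $\xi=1/(nM^{t+1})$. It also computes $c_1/n$ and $c_2/n$, where $c_1,c_2$ count the ones in each half. The output

$$\min\left(\frac\xi2-|z|,\ \frac{t+\frac12-c_1}n,\ \frac{t+\frac12-c_2}n\right)$$

has the correct sign and absolute value at least $\xi/2=n^{-O(t)}$.

For the converse, divide $[-\Lambda,\Lambda]^{2d}$ into $n^{2/5+o(1)}$ cubes of side at most $n^{-1/(5d)}$. Some cube contains $(\mathrm{PE}(i,n),\mathrm{PE}(h+i,n))$ for all $i$ in a set $I\subseteq[h-1]$ of size at least $\sqrt n$. Take the blocks $I$ and $h+I$, and fix all other symbols to 0. Allow each block to contain exactly $t'=\min(t,\lfloor n^{1/4}\rfloor)$ ones.

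In the pass of Lemma 6, two positions of the same block attend to identical lists. If they have the same symbol, Lemma 4b shows inductively that their keys are within $Kn^{-1/(5d)}\le n^{-1/(6d)}$. So each player can split her list by symbol and summarize both parts using Lemma 5b, with parameter $\tau+1$.

The error is at most $Kn^{-\tau-1}\le n^{-\tau}$. The players therefore decide equality of two $t'$-element subsets of $I$ with $O(\tau^{d+1}\log n)$ bits.

For $S\ne S'$, the inputs $(S,S)$ and $(S',S')$ must have different transcripts, since otherwise $(S,S')$ would also be accepted. The number of bits is thus at least

$$\log\binom{|I|}{t'}\ge t'\log\frac{\sqrt n}{t'}\ge\frac{t'}4\log n.$$

Hence $\tau^{d+1}=\Omega(t')=\Omega(t^{1/4})$. ∎

**Corollary 19.** *For every positive $\epsilon(n)=n^{-\omega(1)}$, some language is recognized by an unmasked SMAT with margin $\epsilon(n)$, but by no unmasked transformer of scale $n^{o(1)}$ with margin $1/\mathsf{poly}(n)$.*

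*Proof.* Apply Theorem 18 with $t(n)\to\infty$ sufficiently slowly. ∎

**Remark 20.** Chiang's theorem rules out evaluating Boolean formulas with margin $2^{-O(\mathsf{poly}(n))}$, provided $\mathsf{TC}^0\ne\mathsf{NC}^1$. For unmasked transformers of scale $n^{o(1)}$ and margin $2^{-n^{o(1)}}$, that assumption is unnecessary. Substitute constants into

$$\bigwedge_i\bigl((x_i\lor\lnot y_i)\land(\lnot x_i\lor y_i)\bigr),$$

and give the occurrences of $x$ and $y$ to different players. Lemmas 5a and 6, which do not depend on the alphabet, would then decide equality of $\Omega(n)$-bit strings with $n^{o(1)}$ bits.

## 7 Limitations and Conclusions

The restriction on scale is necessary for the polynomial hierarchies. At scale $O(n^\zeta)$, for any $\zeta>0$, constantly many extra layers amplify an inverse-polynomial margin to a constant. Layer normalization with nothing added to the variance can also amplify margins (Chiang & Cholak, 2022). Our lower bounds concern exact outputs on worst-case inputs, and do not cover rounded arithmetic or sliding-window masks. Our constructions use position embeddings designed for the task and dependent on the length.

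Within the setting of Chiang's margin theorem, no constant amount of depth or width substitutes for a smaller margin. The class with margin $1/\mathsf{poly}(n)$ has a distinct level for every real exponent $\alpha\ge1$. Without masking, it is strictly smaller than the class with margin $2^{-O(\mathsf{poly}(n))}$. So the hypothesis of that theorem cannot be removed by converting every SMAT to one with inverse-polynomial margin. We do not settle whether it can be removed by other means, or whether margins $2^{-n^a}$ form a strict hierarchy in $a$.

## References

Josh Alman and Zhao Song. Fast attention requires bounded entries. *NeurIPS*, 2023.

R. C. Bose and D. K. Ray-Chaudhuri. On a class of error correcting binary group codes. *Information and Control*, 3(1), 1960.

Sayak Chakrabarti, Toniann Pitassi, and Josh Alman. Every bit counts: A theoretical study of precision–expressivity tradeoffs in quantized transformers. arXiv:2602.02707, 2026.

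Lijie Chen, Binghui Peng, and Hongxun Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

David Chiang. Transformers in uniform $\mathsf{TC}^0$. *TMLR*, 2025. arXiv:2409.13629.

David Chiang and Peter Cholak. Overcoming a theoretical limitation of self-attention. *ACL*, 2022.

Gavin Dooley, Andy Yang, Yijia Jessica Zhu, David Chiang, Peter Cholak, and Anand Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.

Leslie Greengard and John Strain. The fast Gauss transform. *SIAM Journal on Scientific and Statistical Computing*, 12(1), 1991.

Michael Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL*, 8, 2020.

Michael Hahn and Mark Rofin. Why are sensitive functions hard for transformers? *ACL*, 2024.

Daniel Hsu. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171, 2026.

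Xinting Huang et al. A formal framework for understanding length generalization in transformers. *ICLR*, 2025.

Blanka Köver, Alexandra Butoi, Anej Svete, Michael Hahn, and Ryan Cotterell. Understanding the parameter space geometry of transformers encoding Boolean functions. arXiv:2606.08768, 2026.

E. Lelarasmee, A. E. Ruehli, and A. L. Sangiovanni-Vincentelli. The waveform relaxation method for time-domain analysis of large scale integrated circuits. *IEEE Transactions on Computer-Aided Design*, 1(3), 1982.

Noam Nisan and Avi Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1), 1993.

Christos Papadimitriou and Michael Sipser. Communication complexity. *Journal of Computer and System Sciences*, 28(2), 1984.

Binghui Peng, Srini Narayanan, and Christos Papadimitriou. On limitations of the transformer architecture. arXiv:2402.08164, 2024.

Clayton Sanford, Daniel Hsu, and Matus Telgarsky. Transformers, parallel computation, and logarithmic depth. *ICML*, 2024.
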